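# SUPERLINEAR CONSTRAINTS AND POLYNOMIAL-TIME METHODS INDEPENDENT OF THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

We consider convex programs whose constraints are sums of convex polynomials, exponentials of affine forms, and powers $\|Ax+b\|^p$ with rational $p>1$. The feasible set is assumed bounded, and some strictly feasible point is given. We show that a feasible solution of relative accuracy $\varepsilon$ can be found in $\mathrm{poly}(S)\ln(2/\varepsilon)$ exact real operations (arithmetic, comparisons, exp, ln) and evaluations of the objective and its subgradient. The size $S$ counts the variables, constraints and coefficients, the degrees, and the numerators of the exponents. The bound depends neither on the values of the coefficients nor on the position of the given point. The method is a reduction to linear programming and uses the recent strongly polynomial algorithm for that problem.

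For $p=1$ the statement fails. There are second-order cone programs of fixed size for which no bounded number of these operations produces a feasible solution of relative accuracy $1/2$.

## Section 0. Introduction

Consider the convex program

$$f_0(x)\to\min \mid x\in G=\{x\in\mathbb R^n\mid f_j(x)\le0,\ 1\le j\le m\}\tag{0.1}$$

with bounded $G$. An *$\varepsilon$-solution* is a point $x\in G$ such that

$$f_0(x)-\min_G f_0\le\varepsilon\,(\max_G f_0-\min_G f_0).$$

Nesterov and Nemirovsky [NN. 1989] call a method polynomial if its number of exact real operations is bounded by a polynomial in the dimension and $\ln(1/\varepsilon)$. Their main estimate contains one more quantity. With a $\vartheta$-self-concordant barrier and a starting point $w\in\operatorname{int}G$, the barrier method takes

$$O\Big(\vartheta^{1/2}\ln\frac{2\vartheta}{\varepsilon\,(1-\pi(w))}\Big)\tag{0.2}$$

iterations, where $\pi$ is the Minkowski function of $G$ with pole at the minimizer of the barrier. The term with $\pi(w)$ pays for the preliminary stage, which moves from $w$ to the middle of $G$. It is unbounded on problems of fixed dimension. The applications in [NN. 1989, Sect. 3.7] avoid it by allowing the constraints to be violated.

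We ask for which constraints this term can be removed, so that the definition of polynomiality holds literally. For linear constraints the question goes back to [TW. 1982], and its exact form is Smale's ninth problem. Tardos [Ta. 1986] and Vavasis and Ye [VY. 1996] removed the dependence on all data except the matrix. A strongly polynomial algorithm was found by OpenAI in 2026 and accelerated in [LP. 2026].

For nonlinear problems, the results known to us keep a dependence on the data or require linear constraints. Examples are the extension of Tardos's theorem to separable quadratic objectives [CLM. 2026], the condition-number bounds for unconstrained geometric programs [BLNW. 2020], and the bit-polynomial minimization of convex polynomials over polyhedra [SSW. 2025]. Hochbaum [Ho. 1994] showed that for non-quadratic objectives the dependence on the accuracy cannot be removed.

We prove two theorems.

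* **T.4.1.** Suppose that the constraints are sums of convex polynomials, exponentials of affine forms, and powers $\|Ax+b\|^p$ with rational $p>1$. From any strictly feasible point, the bounded set $G$ can be put into a well-rounded position in polynomially many operations, whatever the real coefficients are. The degrees and the numerators of the exponents count towards the size. This covers quadratically constrained programming, geometric programming, $L_p$-approximation and convex polynomial programming.
* **T.5.1.** If $p=1$ is allowed, no bound independent of the data exists, even for $\varepsilon=1/2$. Hence none exists for semidefinite programming.

The positive result rests on one property of the constraints: after its linear part at $w$ is subtracted, each grows faster than a fixed power exceeding one. Replace each nonlinear remainder by a guessed upper bound, and let linear programming compute how much slack is then available. The passage from the guesses to the slacks is, up to a bounded error, a contraction in logarithmic coordinates (Sections 1–3). Iterating it would still leave a dependence on the data. We remove that dependence by jumps to points whose residuals are logarithms of short rational expressions in the data. Such numbers occupy only polynomially many scales.

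Several ingredients have antecedents.

* Absorbing a constant factor in a superlinear remainder by shortening the step is the basis of iterative refinement [AKPS. 2019].
* The contraction argument is of Thompson's type [Th. 1963].
* The jumps resemble policy iteration and Newton's method for fractional problems. The latter has been analysed by counting geometrically decreasing integer combinations of finitely many reals (Goemans's lemma; see [Ra. 1998]).
* Our L.3.1 plays that role for logarithms of rational functions. It is an Archimedean relative of the dimension theorem of [BG. 1984], proved by Siegel's pigeonhole argument.
* Galois obstructions to *exact* solutions of optimization problems appear in [Ba. 1988]. Ours concerns solutions of fixed accuracy.

An *operation* is one of $+,-,\times,/$, a comparison, $\exp$ or $\ln$, performed exactly on reals. Something beyond arithmetic and square roots is needed. Under the constraints $x_1^2\le ax_n$, $x_{i+1}^2\le x_i$, with $n\ge2$, the maximum of $x_n$ is $a^{1/(2^n-1)}$. A bounded computation with arithmetic and square roots can only produce dyadic exponents as $a\to\infty$.

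We make no claim about bit complexity or about finding the first feasible point. Our polynomials have high degree.

We use two known algorithms.

**(LP)** [LP. 2026] A linear program with arbitrary real data can be solved deterministically by a number of arithmetic operations and comparisons polynomial in the numbers of variables and constraints.

A basic optimal dual solution is then obtained by solving the dual and applying Gaussian elimination. We use (LP) only as a subroutine.

**(EM)** [BN. 2001, Sect. 5.2] Suppose that $G$ lies in a given ball and contains a ball $\Theta$ times smaller. The ellipsoid method finds an $\varepsilon$-solution in $O(n^2\ln(2\Theta/\varepsilon))$ steps. Each step needs $O(n^2)$ operations and one evaluation of the functions $f_j$ and their subgradients.

Below, $\|\cdot\|$ is the Euclidean norm, $D\ge2$ is an integer, and

$$\theta=1-1/D,\qquad g(z)=e^z-1-z.$$

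T., P. and L. stand for Theorem, Proposition and Lemma. Proofs are collected in the last subsection of each section.

## Section 1. Superlinear functions and their polyhedral models

**1.1. Superlinearity.** The *remainder* of a differentiable convex function $f$ is $f(x)-f(0)-\nabla f(0)^Tx$.

**Definition 1.1.** Let $\kappa\ge1$. A convex function $B:\mathbb R^d\to[0,\infty)$ with $B(0)=0$ is *$\kappa$-superlinear* if

$$B(\tau^\theta x/\kappa)\le\tau B(x)\qquad(x\in\mathbb R^d,\ 0<\tau\le1).\tag{1.1}$$

Convexity alone gives $B(\tau x)\le\tau B(x)$, which we use without comment.

**1.2. Models.** Let $\omega\in\mathbb R^N$. A real number is *$L$-rational over $\omega$* if it can be obtained from $1$ and the entries of $\omega$ by at most $L$ arithmetic operations.

**Definition 1.2.** A *$(\kappa,L)$-model* of $B$ over $\omega$ is a procedure which, given $t>0$, produces in at most $L$ operations a polyhedron

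$$M(t)=\{x\mid |q_i^Tx|\le(t/b_i)^{\alpha_i}\ \text{for all } i\}$$

with the following properties:

(i) $\kappa^{-1}M(t)\subset\{x\mid B(x)\le t\}\subset\kappa M(t)$;

(ii) each $\alpha_i\in(0,\theta]$ is a fraction with denominator at most $D$;

(iii) the numbers $b_i>0$ and the entries of the $q_i$ are $L$-rational over $\omega$.

The expressions in (iii) may be *selected* according to $t$, but $t$ does not occur in them.

**1.3. Examples.** Polynomials are given by division-free straight-line programs with real constants. A list of monomials is a special case.

**Proposition 1.1.**

(i) Let $f$ be a convex polynomial on $\mathbb R^d$ of degree at most $D$, and let $\omega$ contain the constants of its program. Its remainder is $\kappa$-superlinear and has a $(\kappa,L)$-model, with $\kappa=11^{D(3d+1)}$ and $L$ polynomial in $d$, $D$ and the length of the program.

(ii) Let $f(x)=\|Ax+b\|^p$, where $A$ has $r$ rows and $p>1$ is a fraction with numerator at most $D$. Let $\omega$ contain the entries of $A$ and, if $b\ne0$, the number $\|b\|^{p-2}$. The same conclusions hold with $\kappa=r\,64^{2D}$ and $L$ polynomial in $r$ and $d$.

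(iii) If $k$ functions are $\kappa$-superlinear and have $(\kappa,L)$-models, their sum is $\kappa$-superlinear and has a $(k\kappa,kL)$-model.

**1.4. Proof of Proposition 1.1.**

(i). $1^\circ$. Put $C=11^D$. If a polynomial of degree at most $D$ is bounded by $1$ in modulus on $[0,1]$, the moduli of its coefficients sum to at most $(4D)^D/D!\le C$. This follows from Lagrange interpolation at the points $i/D$.

Write the remainder as a sum of homogeneous parts, $B=\sum_{k=2}^DB^{(k)}$. Since $0\le B(\sigma x)\le B(x)$ for $0\le\sigma\le1$, we get

$$\sum_k|B^{(k)}(x)|\le CB(x),\qquad B(\sigma x)\le C\sigma^2B(x)\quad(|\sigma|\le1).\tag{1.2}$$

The second inequality proves (1.1).

$2^\circ$. Fix $t$. Let $K=\{B\le t\}$, and let $|\cdot|_t$ be the seminorm with unit ball $K\cap(-K)$. By (1.2), $|x|_t\le C$ on $K$, and $|B^{(k)}(x)|\le Ct\,|x|_t^k$ everywhere. Polarization loses at most the factor $k^k/k!\le C$. Hence the associated symmetric multilinear forms satisfy

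$$|B^{(k)}[v,\dots,v,x]|\le C^2t\,|v|_t^{k-1}|x|_t.\tag{1.3}$$

Suppose that $B$ does not vanish identically on the line $\mathbb Rv$. Choose $k$ minimizing $\rho=(t/|B^{(k)}(v)|)^{1/k}$, and put

$$\varphi(x)=B^{(k)}[v,\dots,v,x]/B^{(k)}(v).$$

Then $\varphi(v)=1$. Also $B(\pm\rho v/2)\le t\sum_{l\ge2}2^{-l}\le t$, so $|v|_t\le2/\rho$. Now (1.3) gives $|\varphi(x)|\le2^{k-1}C^2\rho|x|_t$, whence

$$|\varphi(x)|\le C^3\rho\,|x|_t,\qquad |x-\varphi(x)v|_t\le C^3|x|_t.\tag{1.4}$$

$3^\circ$. Start with the standard basis $v_1,\dots,v_d$ and treat $i=1,\dots,d$ in turn. If $B$ vanishes on $\mathbb Rv_i$, then $|v_i|_t=0$ and we skip $i$. Otherwise form $\rho_i,\varphi_i$ from $v_i$, and replace $v_j$ by $v_j-\varphi_i(v_j)v_i$ for all $j>i$.

Let $q_1,\dots,q_d$ be dual to the final basis. Define $M(t)$ by the inequalities $|q_i^Tx|\le\rho_i$ for the indices not skipped.

If $x\in M(t)$, then $|x|_t\le2d$. Conversely, put $x^{(i)}=\sum_{j\ge i}(q_j^Tx)v_j$. For an index not skipped, $\varphi_i(x^{(i)})=q_i^Tx$. By (1.4) and induction,

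$$|x^{(i)}|_t\le C^{3(i-1)}|x|_t,\qquad |q_i^Tx|\le C^{3d}\rho_i|x|_t.$$

Thus $M(t)/(2d)\subset K\subset C^{3d+1}M(t)$.

The values and gradients of the $B^{(k)}$ at $v$ are obtained by interpolation from those of $B$ at $v,2v,\dots,Dv$. The number $t$ is used only to choose the indices $k$. This gives the required cost and rationality, with $b_i=|B^{(k)}(v_i)|$ and $\alpha_i=1/k$.

(ii). Let $z=Ax\ne0$ and $h=\|b\|+\|z\|$. The eigenvalues of the Hessian of $\|\cdot\|^p$ at $y\ne0$ lie between $\|y\|^{p-2}/D$ and $D^2\|y\|^{p-2}$. By Taylor's formula,

$$\frac{\|z\|^2I}{D}\le B(x)\le D^2\|z\|^2I,\qquad I=\int_0^1(1-\sigma)\|b+\sigma z\|^{p-2}d\sigma .$$

On $[0,1]$ we have $\big|\|b\|-\sigma\|z\|\big|\le\|b+\sigma z\|\le h$. The set of $\sigma$ where $\|b+\sigma z\|\le\zeta h$ has measure at most $8\zeta$. Indeed, if this set is nonempty and $\zeta<1/8$, then $\|z\|\ge7h/16$, and the measure is at most $2\zeta h/\|z\|$.

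For $p\ge2$, take $\zeta=1/16$ to get $16^{2-p}/8\le I/h^{p-2}\le1/2$. For $p<2$, rearrangement gives

$$1/2\le I/h^{p-2}\le\int_0^1(\sigma/8)^{p-2}d\sigma\le8D.$$

Consequently, with $c=64^D$,

$$c^{-1}\chi(\|Ax\|)\le B(x)\le c\,\chi(\|Ax\|),\qquad\chi(s)=s^2\max\{\|b\|,s\}^{p-2}.$$

For $0\le\sigma\le1$ we have $\chi(\sigma s)\le\sigma^{\min\{p,2\}}\chi(s)$, and $\theta\min\{p,2\}\ge1$. This proves (1.1) with $\kappa=c^2$.

The solution of $\chi(\rho)=t$ is $t^{1/p}$ if $t\ge\|b\|^p$, and $(t/\|b\|^{p-2})^{1/2}$ otherwise. The polyhedron $\{\|Ax\|_\infty\le\rho\}$ is a model with factor $c\sqrt r$.

(iii). Inequality (1.1) is additive. The set $\{\sum B_i\le t\}$ lies between $k^{-1}\bigcap\{B_i\le t\}$ and $\bigcap\{B_i\le t\}$. It remains to intersect the models. ∎

## Section 2. Superlinear systems and balanced pairs

**2.1. Systems.** A *superlinear system* describes a set

$$\Gamma=\{x\in Q\mid B_j(x)\le s_j(x),\ 1\le j\le m\}\tag{2.1}$$

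by data with the following properties:

* $Q\subset\mathbb R^d$ is a polyhedron containing $0$, given by inequalities;
* the $s_j$ are affine, nonnegative on $Q$, and positive at $0$;
* the $B_j$ are $\kappa$-superlinear;
* $Q$ contains no ray from $0$ on which all the $B_j$ vanish.

The last property holds whenever $\Gamma$ is bounded. It implies that the sets

$$K(u)=\{x\in Q\mid B_j(x)\le e^{u_j},\ 1\le j\le m\},\qquad u\in\mathbb R^m,$$

are compact. By (1.1), for $\Delta\ge0$,

$$u'_j\le u_j+\Delta\ \text{ for all } j\quad\Longrightarrow\quad K(u')\subset\kappa e^{\theta\Delta}K(u).\tag{2.2}$$

Since $s_j(0)>0$, we also have, for $c\ge1$,

$$X\subset cY\quad\Longrightarrow\quad\sup_Xs_j\le c\sup_Ys_j.\tag{2.3}$$

**2.2. Balanced pairs.** We look for bounds $e^{u_j}$ on the remainders which agree with the available slacks.

**Definition 2.1.** Let $\lambda\ge\kappa$. A vector $u$ and a polytope $\Pi\subset Q$, given by inequalities, form a *$\lambda$-balanced pair* if

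$$\lambda^{-1}\Pi\subset K(u)\subset\lambda\Pi,\qquad\lambda^{-1}e^{u_j}\le\max_\Pi s_j\le\lambda e^{u_j}\quad(1\le j\le m).$$

Such a pair determines the shape of $\Gamma$.

**Proposition 2.1.** Let $\Gamma$ be bounded and let $(u,\Pi)$ be $\lambda$-balanced. Let $x^0$ be the average of maximizers of $s_1,\dots,s_m$ over $\Pi$. Then

$$\Lambda^{-1}(x^0+\Pi)\subset\Gamma\subset\Lambda\Pi,\qquad\Lambda=(2m\lambda^3)^D.$$

**2.3. Proof of Proposition 2.1.**

Let $\Delta\ge0$ be the least number such that $\max_\Gamma s_j\le e^{u_j+\Delta}$ for all $j$. On $\Gamma$ we have $B_j\le e^{u_j+\Delta}$, so (2.2) gives $\Gamma\subset\lambda^2e^{\theta\Delta}\Pi$. By (2.3), $e^\Delta\le\lambda^3e^{\theta\Delta}$. Hence $e^\Delta\le\lambda^{3D}$ and $\Gamma\subset\lambda^{3D}\Pi$.

Now take $x\in\Pi$ and put $y=(x^0+x)/2$. Then $y/\lambda\in K(u)$ and $s_j(y)\ge e^{u_j}/(2m\lambda)$. With $\tau=1/\Lambda$, the point $x'=\tau^\theta y/\lambda^2\in Q$ satisfies

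$$B_j(x')\le\tau e^{u_j}=\frac{\tau^\theta e^{u_j}}{2m\lambda^3}\le s_j(x').$$

So $x'=\tau m\lambda(x^0+x)\in\Gamma$. As $0\in\Gamma$, also $\tau(x^0+x)\in\Gamma$. ∎

## Section 3. Computation of a balanced pair

In this section each $B_j$ has a $(\kappa,L)$-model over $\omega\in\mathbb R^N$, and $\omega$ includes the coefficients of $Q$ and of the $s_j$.

**3.1. The number of scales.** The following lemma removes the dependence on the data.

**Lemma 3.1.** Let $\omega\in\mathbb R^N$, $N\ge2$. Let $z_1,\dots,z_k$ be $L$-rational over $\omega$, with $z_1\ge2$ and $z_{i+1}\ge z_i^2$. Then $k=O(N(L+\ln N))$, with an absolute constant.

**3.2. The method.** For $u\in\mathbb R^m$, let $M_j$ be the polyhedra produced by the models, and put

$$\Pi(u)=Q\cap\bigcap_jM_j(e^{u_j}),\qquad\text{so that}\qquad\kappa^{-1}\Pi(u)\subset K(u)\subset\kappa\Pi(u).\tag{3.1}$$

For each $j$, maximize $s_j$ over $\Pi(u)$ and find a basic optimal dual solution. It expresses the maximum as $s_j(0)$ plus at most $d$ products of a multiplier and a right-hand side. All these terms are nonnegative, because $0\in\Pi(u)$.

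Let $\Phi_j(u)$ be the logarithm of the largest term. It comes in the form

$$\Phi_j(u)=\ln y_j+\alpha_j\,(u_{l(j)}-\ln b_j).\tag{3.2}$$

If the term is $s_j(0)$ or belongs to an inequality of $Q$, we set $\alpha_j=0$, $b_j=1$. Basic multipliers solve linear systems which do not involve the right-hand sides of $\Pi(u)$. Therefore $y_j,b_j>0$ are $L_1$-rational over $\omega$, where $L_1$ is polynomial in $d$ and $L$ and does not depend on $u$.

The *jump* from $u$ leads to the solution $u^\#$ of the linear system

$$u_j^\#=\ln y_j+\alpha_j\,(u^\#_{l(j)}-\ln b_j),\qquad1\le j\le m,\tag{3.3}$$

whose coefficients are taken from (3.2) at $u$. The solution is unique since $\alpha_j\le\theta<1$.

Put

$$r(u)=\|\Phi(u)-u\|_\infty,\quad\eta=3\ln\kappa+\ln(d+1),\quad H=D(2D)^m,\quad J=\lceil D\ln(18DH)\rceil.$$

The method starts at $u=0$ and repeats the following *round*:

1. Perform $J$ steps $u\leftarrow\Phi(u)$.
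2. Perform one jump $u\leftarrow u^\#$.
3. If $r(u)\le8D^2\eta$, stop and output $(u,\Pi(u))$.

**Theorem 3.1.** The method stops after a number of operations polynomial in $d,m,D,L,N$, whatever the values of the data. Its output is $\lambda$-balanced with $\ln\lambda=9D^2\eta$.

**3.3. Proofs of the results.**

**3.3.1. Lemma 3.1.** By induction, $z_{i+1}\ge2z_1\cdots z_i$. List the $2^k$ products $z_I=\prod_{i\in I}z_i$ in binary order. Each is at least twice its predecessor. Hence the $2^{2^k}$ sums of subfamilies of these products are distinct.

By induction on the number of operations, $z_i=U_i(\omega)/V_i(\omega)$, where $V_i(\omega)\ne0$ and $U_i,V_i$ are integer polynomials. Each has degree at most $2^L$, and the moduli of its coefficients sum to at most $2^{2^L-1}$.

Multiply our sums by $\prod_iV_i(\omega)$. They become distinct values at $\omega$ of integer polynomials in $N$ variables. These polynomials have degree at most $k2^L$ and coefficients at most $2^{k2^L}$ in modulus. Counting such polynomials gives

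$$2^{2^k}\le\big(2^{k2^L+1}+1\big)^{(k2^L+1)^N}\le2^{(k2^L+2)^{N+1}}.$$

Thus $k\le(N+1)(L+\log_2(k+2))$, which implies the assertion. ∎

**3.3.2. Theorem 3.1.**

$1^\circ$. *Contraction.* By construction,

$$0\le\ln\max_{\Pi(u)}s_j-\Phi_j(u)\le\ln(d+1).\tag{3.4}$$

This, (3.1) and the stopping rule show that the output is $\lambda$-balanced.

For $\Delta=\|u-u'\|_\infty$, relations (2.2) and (3.1) give $\Pi(u')\subset\kappa^3e^{\theta\Delta}\Pi(u)$, and symmetrically. By (2.3) and (3.4),

$$\|\Phi(u)-\Phi(u')\|_\infty\le\theta\|u-u'\|_\infty+\eta.\tag{3.5}$$

In particular, $r(\Phi(u))\le\theta r(u)+\eta$. So the $J$ steps reduce a residual $r$ to at most $\theta^Jr+D\eta$.

Comparing (3.2) and (3.3), we get $\|u^\#-u\|_\infty\le r(u)+\theta\|u^\#-u\|_\infty$. That is, $\|u^\#-u\|_\infty\le Dr(u)$. By (3.5), $r(u^\#)\le3Dr(u)+\eta$.

Let $r_i$ be the residual after round $i$. The choice of $J$ gives $r_{i+1}\le r_i/(6H)+4D^2\eta$. Therefore, unless the method stops in round $i+1$,

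$$r_{i+1}\le r_i/(3H).\tag{3.6}$$

$2^\circ$. *The residual after a jump.* Multiply each equation (3.3) by the denominator of $\alpha_j$. The matrix becomes integral, with rows of $\ell_1$-norm at most $2D$. The modulus $Z$ of its determinant, and the moduli of its cofactors, are at most $(2D)^m$. By Cramer's rule, each $Zu_j^\#$ is an integer combination of the $2m$ numbers $\ln y_l,\ln b_l$, with coefficients at most $H$ in modulus.

Now apply (3.2) at $u^\#$. For suitable $j,l$ and $L_1$-rational $y',b'$,

$$r(u^\#)=\pm\big(\ln y'+\alpha'(u_l^\#-\ln b')-u_j^\#\big).$$

Multiplying by $Z$ and by the denominator of $\alpha'$, we obtain

$$Z_ir_i=\ln z_i,\qquad1\le Z_i\le H.$$

Here $z_i$ is a product of integer powers of $2m+2$ numbers which are $L_1$-rational, with exponents at most $2DH$ in modulus. By repeated squaring, $z_i$ is $L_2$-rational with $L_2=O(m(L_1+\ln H))$. This bound does not depend on $i$.

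$3^\circ$. *The number of rounds.* Suppose the method has not stopped in rounds $1,\dots,k$. Then $z_k\ge e^{r_k}\ge2$. By (3.6), for $i<k$,

$$\ln z_{i+1}\le Hr_{i+1}\le r_i/3\le(\ln z_i)/3.$$

L.3.1, applied to $z_k,\dots,z_1$, gives $k=O(N(L_2+\ln N))$. Each round solves $O(mJ)$ linear programs of polynomial size, and (LP) completes the proof. ∎

## Section 4. Polynomial, power and exponential constraints

**4.1. The class of problems.** Let the constraints of (0.1) be

$$f_j(x)=P_j(x)+\sum_l\|A_{jl}x+b_{jl}\|^{p_{jl}}+\sum_{k\in I_j}\exp(a_k^Tx+\beta_k).\tag{4.1}$$

The $P_j$ are polynomials of degree at most $D$, convex on $\mathbb R^n$. The $p_{jl}>1$ are fractions with numerators at most $D$. The sets $I_j$ partition $\{1,\dots,k_0\}$, and any term may be absent.

The *size* $S$ is the sum of $n$, $m$, $D$, the lengths of the programs for the $P_j$, and the number of real coefficients. The objective $f_0$ is any convex function on $\mathbb R^n$, given by an oracle for its value and a subgradient.

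**4.2. Main result.**

**Theorem 4.1.** Let the constraints have the form (4.1), with arbitrary real coefficients. Assume that $G$ is bounded and that a point $w$ with $f_j(w)<0$, $1\le j\le m$, is given.

(i) In $\mathrm{poly}(S)$ operations one can compute a point $\bar x$, a parallelotope $V$ centered at $0$, and a number $\Theta$ such that

$$\bar x+V\subset G\subset\bar x+\Theta V,\qquad\ln\Theta\le\mathrm{poly}(S).$$

(ii) For each $\varepsilon\in(0,1)$, an $\varepsilon$-solution can be computed in $\mathrm{poly}(S)\ln(2/\varepsilon)$ operations and oracle calls.

The method is deterministic, and the polynomials are absolute.

By (i), $1-\pi(\bar x)\ge1/(1+\Theta)$ for every pole in $G$. So the barrier method can be started at $\bar x$, and (0.2) yields the following.

**Corollary 4.1.** Let $f_0,\dots,f_m$ be convex quadratic functions, let $G$ be bounded, and let a strictly feasible point be given. Then an $\varepsilon$-solution can be found in

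$$\mathrm{poly}(n,m)+O\big(m^{1/2}(mn^2+n^3)\ln(2/\varepsilon)\big)$$

operations.

**4.3. Exponential terms.** Shift $w$ to the origin, keeping the notation (4.1). Put

$$\gamma_k=e^{\beta_k},\qquad s_j^\circ(x)=-f_j(0)-\nabla f_j(0)^Tx.$$

Let $B_j^\circ$ be the remainder of the non-exponential part of $f_j$. The constraints read

$$B_j^\circ(x)+\sum_{k\in I_j}\gamma_k\,g(a_k^Tx)\le s_j^\circ(x).$$

The function $g$ grows only linearly on the negative half-line. We transfer this growth to the linear part by introducing variables $y_k$. Put $z_k=a_k^Tx+y_k$ and

$$B_j=B_j^\circ(x)+\sum_{k\in I_j}\gamma_k\,g(|z_k|),\qquad s_j=s_j^\circ(x)-\sum_{k\in I_j}\gamma_ky_k,$$

$$Q=\{(x,y)\mid y\ge0,\ s_j\ge0,\ 1\le j\le m\}.\tag{4.2}$$

Let $\Gamma$ be the corresponding set (2.1), and let $G'$ be its projection to the $x$-space.

**Lemma 4.1.** The data (4.2) form a superlinear system with $\ln\kappa\le\mathrm{poly}(S)$. The set $\Gamma$ is bounded, and $G/4\subset G'\subset G$.

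The level sets of $g(|z|)$ are not described by powers, so T.3.1 does not apply directly. A short outer iteration overcomes this.

**Proposition 4.1.** A $\lambda'$-balanced pair for (4.2), with $\ln\lambda'\le\mathrm{poly}(S)$, can be computed in $\mathrm{poly}(S)$ operations.

**4.4. Proofs of the results.**

**4.4.1. Lemma 4.1.** The power series of $g$ gives $g(|\sigma z|)\le\sigma^2g(|z|)$ for $0\le\sigma\le1$. Together with P.1.1, this proves superlinearity.

Since $g'\ge-1$, we have $g(z-y)\le g(z)+y\le g(|z|)+y$ for $y\ge0$. Hence $G'\subset G$. On $\Gamma$ we also have $0\le\gamma_ky_k\le s_j^\circ(x)$ for $k\in I_j$, so $\Gamma$ is bounded.

For each real $\zeta$ there is $y\ge0$ with

$$y+g(|\zeta/4+y|)\le g(\zeta)/4.\tag{4.3}$$

To see this, recall that $g(z)\le z^2$ on $[0,1]$ and that $g(\zeta)/\zeta^2$ increases.

* For $\zeta\ge0$, take $y=0$.
* For $-2\le\zeta<0$, take $y=0$ and use $g(\zeta)\ge\zeta^2/4$.
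* For $\zeta<-2$, take $y=-\zeta/4-1/2$. The left side is at most $(-\zeta-1)/4\le g(\zeta)/4$.

Let $x\in G$. Apply (4.3) with $\zeta=a_k^Tx$, and use $B_j^\circ(x/4)\le B_j^\circ(x)/4$ and $s_j^\circ(x)/4\le s_j^\circ(x/4)$. This gives $x/4\in G'$. ∎

**4.4.2. Proposition 4.1.** If $k_0=0$, apply P.1.1 and T.3.1. Assume $k_0\ge1$, and let $j(k)$ be the index with $k\in I_{j(k)}$.

$1^\circ$. *Truncated systems.* For a positive vector $R\in\mathbb R^{k_0}$, modify (4.2) as follows: replace $g(|z_k|)$ by $z_k^2$, and add the inequalities $|z_k|\le R_k$ to $Q$. The remainders keep their zero sets, so the result is again a superlinear system. Denote its sets $K(u)$ by $K_R(u)$.

Include $R$ in the data $\omega$. By P.1.1 and T.3.1, we compute a $\lambda$-balanced pair $(u(R),\Pi_R)$ for this system in $\mathrm{poly}(S)$ operations. Here $\ln\lambda\le\mathrm{poly}(S)$, and $\lambda$ does not depend on $R$.

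Put $\eta_1=5D\ln\lambda$. We claim that, for $\mu\ge1$,

$$R'\le\mu R\quad\Longrightarrow\quad u_j(R')\le u_j(R)+\ln\mu+\eta_1\quad\text{for all }j.\tag{4.4}$$

Indeed, let $\Delta=\max_j(u_j(R')-u_j(R))_+$. By (1.1),

$$K_{R'}(u(R'))\subset\max\{\mu,\lambda e^{\theta\Delta}\}\,K_R(u(R)).$$

For a balanced pair, $\max_{K(u)}s_j$ is within the factor $\lambda^2$ of $e^{u_j}$. So (2.3) gives $e^\Delta\le\lambda^4\max\{\mu,\lambda e^{\theta\Delta}\}$, and (4.4) follows.

$2^\circ$. *The outer iteration.* Let $R_*=1+\eta_1$. Start with $R_k^0=R_*$ and set

$$R_k^{i+1}=\max\{R_k^i,\ u_{j(k)}(R^i)-\ln\gamma_k\},\qquad\mu_i=\max_kR_k^{i+1}/R_k^i.$$

Stop at the first $i$ with $\mu_i\le2$.

If $\mu_i>2$, then (4.4) gives, for all $k$,

$$R_k^{i+2}-R_k^{i+1}\le\ln\mu_i+\eta_1\le(\mu_i-1)R_*.\tag{4.5}$$

All entries are at least $R_*$, so the sequence $\mu_i$ does not increase.

Suppose that the index $k$ attains $\mu_i>2$. Then $R_k^{i+1}\ge\mu_iR_*$. By (4.5) and the monotonicity of the $\mu_i$, every later ratio at this index is less than $2$. Thus each index attains a maximum exceeding $2$ at most once, and at most $k_0+1$ truncated systems are solved.

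$3^\circ$. *The final pair.* Let $R=R^i$ at termination, $u=u(R)$, and $\tau_k=e^{u_{j(k)}}/\gamma_k$. The stopping rule gives $\ln\tau_k\le2R_k$.

On the other hand, $R_k$ equals either $R_*$ or $u_{j(k)}(R^l)-\ln\gamma_k$ for an earlier vector $R^l\le R$. By (4.4) with $\mu=1$, we get $R_k\le\max\{R_*,\ln\tau_k+\eta_1\}$. Hence, writing $h_k=1+(\ln\tau_k)_+$,

$$h_k/3\le R_k\le R_*h_k.$$

The positive root $\rho_k$ of $g(\rho)=\tau_k$ is within the factor $2$ of $\min\{\sqrt{\tau_k},h_k\}$. For the upper bound, use $g(z)\ge z^2/2$ for $z\ge0$ and $g(z)\ge e^z/2$ for $z\ge2$. For the lower bound, use $g(z)\le z^2$ on $[0,1]$ when $\tau_k\le1$, and $g(h_k/2)\le\sqrt{e\tau_k}-1\le\tau_k$ when $\tau_k>1$.

Therefore $\rho_k$ is within the factor $6R_*$ of $\tilde\rho_k=\min\{\sqrt{\tau_k},R_k\}$.

Up to a dilation by $k_0+1$, the set $K(u)$ of system (4.2) coincides with

$$\{(x,y)\in Q\mid B_j^\circ(x)\le e^{u_j},\ |z_k|\le\rho_k\ \text{ for all }j,k\}.$$

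The same holds for $K_R(u)$ with $\tilde\rho_k$ in place of $\rho_k$. So $(u,\Pi_R)$ is $\lambda'$-balanced for (4.2), with $\lambda'=6R_*(k_0+1)^2\lambda$. ∎

**4.4.3. Theorem 4.1.** Combine P.4.1, P.2.1 and L.4.1. Let $Y$ be the projection of the resulting polytope to the $x$-space. We obtain a point $\hat x$ and a number $\Lambda$ with

$$\hat x+\Lambda^{-1}Y\subset G\subset4\Lambda Y,\qquad\ln\Lambda\le\mathrm{poly}(S).$$

The set $Y$ is full-dimensional, and linear forms can be optimized over it by (LP).

We round $Y$ by the usual greedy procedure [BH. 1993]. For $i=1,\dots,n$, choose $c_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$. Let $p_i$ maximize and $q_i$ minimize $c_i^Tx$ over $Y$, and set $v_i=p_i-q_i$. Put

$$W=\sum_i[-v_i,v_i],\qquad y^0=\frac1{2n}\sum_i(p_i+q_i).$$

Averaging the segments $[q_i,p_i]$ gives $y^0+W/(2n)\subset Y$.

If $\sum_{l\le i}\xi_lv_l\in t(Y-Y)$, applying $c_i$ gives $|\xi_i|\le t$. Hence $\sum_{l<i}\xi_lv_l\in2t(Y-Y)$. Descending from $i=n$, we find $Y-Y\subset2^nW$.

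Thus (i) holds with

$$\bar x=\hat x+y^0/\Lambda,\qquad V=W/(2n\Lambda),\qquad\Theta=8n\,2^n\Lambda^2.$$

For (ii), map $\bar x+V$ affinely onto the cube $[-1,1]^n$ and apply (EM). ∎

## Section 5. The exponent $p=1$

**5.1. A family of second-order cone programs.** Fix $k\ge3$, and let

$$q=2^k,\qquad\nu=q-1,\qquad q'=q/\nu.$$

For $0<a<2$ and $0<\delta<1$, consider the following problem in $2k+4$ variables $\tau,x_0,\dots,x_k,y_1,\dots,y_k,u,v$, all restricted to $[0,1]$. We write $y_0=\tau$.

$$\mathcal P_k(a,\delta):\qquad\tau\to\max\quad\text{subject to}$$

$$x_{i-1}^2\le\tau x_i,\quad y_i^2\le y_{i-1}u\quad(1\le i\le k),\qquad y_k^2\le\tau v,$$

$$\frac{x_k}{q}+\frac u{q'}+\frac{x_1+v+a^2\tau}2-a(x_0+y_k)\le\delta.\tag{5.1}$$

For $s,t\ge0$, the inequality $z^2\le st$ is equivalent to $\|(2z,s-t)\|-s-t\le0$. So the constraints have the form (4.1), except that the exponents equal $1$. They are also semidefinite constraints of order at most $2$.

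A strictly feasible point is given by $\tau=u=v=\delta/5$, with all other variables equal to $\delta/10$.

**5.2. The lower bound.**

**Theorem 5.1.** Fix $k\ge3$. No deterministic algorithm with finitely many real constants finds a $1/2$-solution of $\mathcal P_k(a,\delta)$, for all $0<a<2$ and $0<\delta<1$, in a number of operations bounded independently of $a$ and $\delta$.

This remains true if finding all real roots of a nonzero polynomial of degree less than $2^k-1$ counts as one operation.

In particular, exact eigenvalue computations for matrices of polynomial order would not extend T.4.1 to $p=1$. As in T.4.1, solutions are required to be exactly feasible.

**5.3. Proof of Theorem 5.1.**

$1^\circ$. *The limit problem.* Let $\xi(a)\in(0,1)$ be the real root of $\xi^\nu+\xi=a$. Consider a feasible point for $\delta=0$ with $\tau>0$, and put $x=x_0/\tau$, $y=y_k/\tau$. The quadratic constraints give

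$$x_k\ge\tau x^q,\qquad u\ge\tau y^{q'},\qquad x_1\ge\tau x^2,\qquad v\ge\tau y^2.$$

By (5.1),

$$\Big(\frac{x^q}q+\frac{y^{q'}}{q'}-xy\Big)+\frac{(x+y-a)^2}2\le0.$$

Young's inequality forces $y=x^\nu$ and $x+y=a$. Hence $x_0/\tau=\xi(a)$.

Conversely, the point

$$\tau=1,\quad x_i=\xi^{2^i},\quad u=\xi^q,\quad y_i=u^{1-2^{-i}},\quad v=y_k^2$$

is feasible for every $\delta\ge0$, and so is the origin. Thus a $1/2$-solution is a feasible point with $\tau\ge1/2$.

$2^\circ$. *An infinitesimal $\delta$.* Suppose that the algorithm exists. Let $C_a$ be the least subfield of $\mathbb R$ which contains $a$ and the constants of the algorithm, and is closed under $\exp$, $\ln$ and real roots of polynomials of degree less than $\nu$. We show that $\xi(a)\in C_a$.

We use the field $\mathbb T$ of logarithmic-exponential series in an infinitely large variable $X$. It has the following properties [DMM. 1997], [ADH. 2017, Appendix A].

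* It is an elementary extension of $(\mathbb R,+,\times,<,\exp)$.
* Its elements are series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support, and it is closed under truncation.
* Its monomials are the exponentials of the purely infinite series.
* For infinitesimal $h$, the elements $\exp h$, $\ln(1+h)$ and $1/(1+h)$ are given by their Taylor series.

Call a series *admissible* if its coefficients lie in $C_a$, as do the coefficients of the logarithms of its monomials, those of the logarithms of their monomials, and so on.

Admissible series form a vector space over $C_a$ which contains $X$ and is closed under truncation. Hence admissible monomials form a group closed under rational powers. By the Taylor expansions, admissible series form a field. This field is closed under $\exp$ and $\ln$. For $\exp$, split the argument into its infinite, constant and infinitesimal parts. For $\ln$, factor out the leading term.

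The field also contains every root $y\in\mathbb T$ of a nonzero polynomial of degree less than $\nu$ with admissible coefficients. Suppose not. Subtract from $y$ the part preceding its first inadmissible term $c\mathfrak m$. The difference has leading term $c\mathfrak m$ and is a root of another such polynomial $\sum p_iY^i$.

Let $c_i\mathfrak m_i$ be the leading terms of the nonzero $p_i$. The terms $c_ic^i\mathfrak m_i\mathfrak m^i$ with the largest monomial must cancel. So $\mathfrak m^{j-i}=\mathfrak m_i/\mathfrak m_j$ for some $i\ne j$, and $c$ is a root of a nonzero polynomial over $C_a$ of degree less than $\nu$. Thus $c\mathfrak m$ is admissible, a contradiction.

The algorithm is a finite computation tree, so its correctness is a first-order statement and holds in $\mathbb T$. Run it with real $a$ and $\delta=1/X$. The outputs are admissible and lie in $[0,1]$. Their constant terms belong to $C_a$ and form a feasible point for $\delta=0$ with $\tau\ge1/2$. By $1^\circ$, $\xi(a)\in C_a$.

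$3^\circ$. *One formula on an interval.* The elements of $C_a$ are values of countably many finite expressions in $a$. One expression therefore equals $\xi(a)$ for infinitely many $a$. The set of these $a$ is definable in the real exponential field, so it is a finite union of points and intervals [Wi. 1996]. In particular, it contains an interval.

Shrink this interval successively so that all intermediate results are analytic in $a$. For a root operation, it suffices to avoid the zeros of the leading coefficient and of the discriminant of the square-free part.

Thus $\xi$ belongs to the last field of a tower of fields of meromorphic germs,

$$\mathbb C(a)=F_0\subset F_1\subset\dots\subset F_s,\qquad F_{i+1}=F_i(t_i).$$

Each $t_i$ is an exponential or a logarithm of an element of $F_i$, or is algebraic of degree less than $\nu$ over $F_i$. All these fields are closed under differentiation.

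$4^\circ$. *The Galois group.* The polynomial $Y^\nu+Y$ has simple critical points with distinct critical values. So the Galois group of $Y^\nu+Y-a$ over $F_0$ is transitive and generated by transpositions. It is therefore $S_\nu$. We show by induction that the group over each $F_i$ contains $A_\nu$.

A transcendental $t=t_i$ does not change the group. Let $t$ be algebraic, with minimal equation $t^r+c_1t^{r-1}+\dots+c_r=0$. Differentiate this equation and use its minimality.

* If $t$ is a logarithm, then $rt+c_1$ is constant, so $t\in F_i$.
* If $t$ is an exponential, then $t^r/c_r$ is constant, so the extension is cyclic.
* Otherwise $r<\nu$.

In all cases $F_{i+1}$ lies in a Galois extension of $F_i$ whose group is cyclic or has order at most $(\nu-1)!$. Such a group has neither $A_\nu$ nor $S_\nu$ as a quotient. Hence the group of our polynomial over this extension is a nontrivial normal subgroup of $A_\nu$ or $S_\nu$. Since $\nu\ge7$, it contains $A_\nu$.

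Consequently $Y^\nu+Y-a$ is irreducible over $F_s$. This contradicts $\xi\in F_s$. ∎
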